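# Sequential Sketching for the Coded Lasso: How Often One Must Wait for Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu *et al.* [1] proposed to accelerate coded distributed optimization by working with low-rank approximations of the data while slow processors are still busy, and they left the choice of approximations open. We study this question for the lasso, with $L$ processors that store $n$ coded rows each and compute in exact arithmetic. Suppose that the columns of the data matrix have norm at most one, a minimizer has $\ell_1$-norm at most $R$, the total storage is at least twice the data, and $n$ is at least polylogarithmic. We give a random linear code and an algorithm that reach accuracy $\varepsilon$ in $\tilde O(R/\sqrt\varepsilon)$ rounds. For all $\ell$ simultaneously, only $\tilde O(1+R/\sqrt{n\ell\varepsilon})$ of these rounds wait for more than $\ell$ processors. The stragglers may be adversarial, and no spectral decay, sparsity or restricted eigenvalue condition is needed. We also show that order $R/\sqrt{n\ell\varepsilon}$ such rounds are necessary for every data-independent linear code and every randomized algorithm. This converse applies when the matrix dimensions exceed constant multiples of $n\ell$ and the count lies between a constant and a constant multiple of $(n\ell/L)^{1/3}$.

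## I. Introduction

An iterative algorithm running on many processors pays for the slowest of them in every iteration. Coded computation reduces this cost by storing redundant linear combinations of the data, so that a matrix-vector product can be decoded without the stragglers [2]. Storage limits the gain. If each processor holds $n$ rows, an exact product with a matrix of rank $d$ needs at least $d/n$ replies.

Ferdinand and Draper [3] observed that fewer replies can still give a useful approximate product. Zhu, Pu, Gupta, Tomlin and Ramchandran [1] built an optimization method on this observation. In their scheme any $\ell$ processors supply a truncated singular value decomposition (SVD) of the data, with a rank that grows with $\ell$. They demonstrated the method numerically on the lasso and asked whether other approximations converge faster. The underlying question is how often an algorithm really has to wait for more than $\ell$ processors.

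Several lines of work bear on this question. Encoded optimization [4] ignores stragglers and converges to a neighborhood of the solution; see [5] for other combinations of coding and sketching. The iterative Hessian sketch [6] and the distributed method of [7] need few exact gradients, but their lasso guarantees rely on sparsity and restricted eigenvalues. Sliding methods [8], [9] reduce the number of expensive gradients in proportion to the square root of an additive smoothness or similarity constant. In the $\ell_1$ geometry, this approach guarantees at best a factor of order $k^{1/4}$ from an approximation of rank $k$ (Section IV-A). Several levels of approximation have been used for linear systems [10], and several time scales for primal-dual methods [11].

In this paper we show that $k=n\ell$ stored rows save a factor $k^{1/2}$, up to logarithms, for every data matrix and for all $\ell$ at once. The approximations are random sketches, so no SVD is computed. We also prove that this factor is the best possible for data-independent linear codes, in the range stated in the abstract.

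The main tool is an accelerated method that separates the sequence of iterates into frequency bands. Fast fluctuations are multiplied by a crude sketch, which the first few processors can supply. Slow drift is multiplied by an accurate sketch, and needs to be sampled only rarely. The overhead is polynomial in the number of levels, whereas nesting two-level methods would multiply their overheads.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. The Sequential Sketching Method: an Overview

We consider the problem

$$\text{minimize}\quad \varphi(x)=\tfrac12\|Fx-b\|_2^2+g(x), \tag{1}$$

where $F\in\mathbb R^{w\times m}$, $m\ge3$, and $g$ is closed, proper and convex. The lasso is the case $g(x)=\gamma\|x\|_1$. We assume that the columns of $F$ have Euclidean norm at most one, and that (1) has a minimizer $x^*$ in a known ball $\mathcal K=\{x:\|x\|_1\le R\}$. Write $H=F^TF$ and $\|x\|_H=\|Fx\|_2$, so that $\|x\|_H\le\|x\|_1$.

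The method uses approximations of $H$ of the following kind.

**Property 1 ($(\eta,\theta)$-approximation).** The matrix $H'$ is symmetric, and for all $x$,

$$|x^T(H'-H)x|\le\eta\left(\|x\|_H^2+\theta^2\|x\|_1^2\right).$$

We next define the filters. They act on the time index of sequences $(v_t)_{t\in\mathbb Z}$ in $\mathbb R^m$, so they commute with multiplication by a fixed matrix. Let $(\mathsf Dv)_t=v_{t-1}$ and $\partial=\mathsf I-\mathsf D$. Fix an integer $J\ge0$. For $0\le j\le J$ and $h=h_j=2^j$, put

$$\mathsf B=\frac1h\sum_{s=0}^{h-1}\mathsf D^s,\qquad (\mathsf Sv)_t=\begin{cases}hv_t&\text{if $h$ divides $t$,}\\0&\text{otherwise,}\end{cases}$$

$$\mathsf P=\mathsf D\mathsf B^2\mathsf S\mathsf B,\qquad \mathsf Y_j=\mathsf I-(\mathsf I-\mathsf P)^3,$$

and set $\mathsf Y_{J+1}=0$. The filter $\mathsf P$ averages blocks of length $h$ and interpolates between the last two averages. The difference $\mathsf Y_j-\mathsf Y_{j+1}$ is the $j$-th band.

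Let $\pi_j(s)=h_j^{-1}(1-1/h_j)^{s-1}$, $s\ge1$, be the geometric distribution with mean $h_j$. Define the moving averages

$$\mathsf M_j=\sum_{s\ge1}\pi_j(s)\mathsf D^{s-1},\qquad \mathsf K=\sum_{j=0}^J\lambda_j\mathsf M_j,\qquad \lambda_j=\frac{h_j}{2^{J+1}-1}.$$

Finally, let $\psi(x)=\frac12e^2(\ln m)\|x\|_{1+1/\ln m}^2$, and let $V$ be its Bregman divergence. It is standard that

$$V(x,x')\ge\tfrac12\|x-x'\|_1^2,\qquad V(x,x')\le\Theta:=15R^2\ln m\quad\text{for }x,x'\in\mathcal K. \tag{2}$$

**Algorithm 1 (one epoch of sequential sketching).** The input consists of $x_0\in\mathcal K$, a weight $\mu>0$, and matrices $H_0,\dots,H_J$ with $H_J=H$. Set $T=80h_J$ and $z_t=x_0$ for $t<0$, and write $\xi_t=z_t-x_0$. For $t=0,\dots,T-1$ compute

$$q_t=F^T(Fx_0-b)+\sum_{j=0}^JH_j\big((\mathsf Y_j-\mathsf Y_{j+1})\mathsf K\xi\big)_t,$$

$$z_t=\arg\min_{z\in\mathcal K}\Big\{\langle q_t,z\rangle+g(z)+\mu\sum_{j=0}^J\frac1{h_j}\sum_{s\ge1}\pi_j(s)V(z,z_{t-s})\Big\}.$$

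Return $\bar x=\frac1T\sum_{t=0}^{T-1}z_t$.

Since $\mathsf Y_j=\mathsf D\mathsf B^2\mathsf S\mathsf B(3\mathsf I-3\mathsf P+\mathsf P^2)$, the vector $q_t$ depends only on earlier iterates. A matrix can be applied directly after $\mathsf S$, where only one term in $h_j$ is nonzero. Besides the initial gradient, an epoch therefore needs at most

$$2T/h_j=160\cdot2^{J-j} \tag{3}$$

products with $H_j$.

**Theorem 1 (Convergence).** *There is an absolute constant $C_1\ge1$ with the following property. Let $\mu=2C_1(J+1)/2^J$ and $\eta=1/(4C_1(J+1))$. If $H_j$ is an $(\eta,2^{-j})$-approximation for every $j<J$, then*

$$\varphi(\bar x)-\varphi(x^*)\le\frac14\|x_0-x^*\|_H^2+\frac{C(J+1)^2R^2\ln m}{4^J}.$$

*Proof.* See the Appendix.

We always have $\frac12\|x_0-x^*\|_H^2\le\varphi(x_0)-\varphi(x^*)$. Each epoch thus halves the error, up to the last term.

*Remark 1.* The filters and the proximal term can be updated recursively, so the method keeps $O(J+1)$ vectors of length $m$. Proximal terms that mix Bregman divergences over past iterates were used by Zhang and Jaillet [11]. The filter $\mathsf P$ is an integrator-comb filter [12].

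## III. Coding for Distributed Sequential Sketching

Consider $L\ge2$ processors. Under a *linear code*, processor $i$ stores $B_i=G_iF\in\mathbb R^{n\times m}$. The code is *data-independent* if the matrices $G_i$, which may be random, are chosen without knowledge of $F$.

In one *round*, the user sends each processor a vector and requests its product with $B_i$ or with $B_i^T$. The user collects replies in order of arrival and may stop at any point, which cancels the remaining tasks. The order of arrival is arbitrary and may change between rounds. The user knows $b$, $g$, $R$ and the $G_i$, and accesses $F$ only through the replies. Arithmetic is exact.

We write $N_\ell$ for the number of rounds in which the user collects more than $\ell$ replies. In particular, $N_0$ is the total number of rounds.

Our bounds improve when the columns of $F$ lie close to a small subspace. Let $\omega:[0,\infty)\to(0,1]$ be a nonincreasing function, known to the user, such that for every $k$ all columns lie within distance $\omega(k)$ of a single subspace of dimension at most $k$. The choice $\omega\equiv1$ is always valid.

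### A. The coding scheme

We use layered storage as in [1]. Each layer is protected by the polynomial code of Li *et al.* [13].

**Coding scheme.** Assume $w\le L\lfloor n/2\rfloor$. Divide the rows of $F$ among the processors, using at most half of each memory. A product with $H$, or an exact gradient, then takes two rounds with $L$ replies.

Let $\mathcal L$ be the set of powers of two $1,2,4,\dots$ that are smaller than $L$, and put $n'=\lfloor n/(2|\mathcal L|)\rfloor$. For each $\ell\in\mathcal L$, let $d=\lceil\ell/2\rceil$ and draw a matrix $G^{(\ell)}\in\mathbb R^{n'd\times w}$ with independent $\mathcal N(0,1/(n'd))$ entries. Split $G^{(\ell)}F$ into blocks $A_1,\dots,A_d$ of $n'$ rows each. Let $A(u)$ be the matrix polynomial of degree less than $d$ with $A(i)=A_i$ for $i\le d$. Processor $i$ stores $A(i)$, for $i=1,\dots,L$.

The approximation belonging to this layer is

$$H^{(\ell)}=(G^{(\ell)}F)^TG^{(\ell)}F=\sum_{i\le d}A_i^TA_i.$$

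To multiply it by $x$, the user first requests $A(i)x$ and interpolates $A(u)x$. It then sends $A(i)x$ to processor $i$ and requests $A(i)^TA(i)x$. These replies are values of a polynomial of degree at most $2d-2<\ell$. Hence $H^{(\ell)}x$ is obtained in two rounds, with any $\ell$ replies in each.

**Theorem 2 (Coding scheme).** *Let $0<\varepsilon\le R^2$ and $\Lambda=\ln(mLR^2/\varepsilon)$. Suppose that $w\le L\lfloor n/2\rfloor$ and $n\ge C\Lambda^4$. For every $F$ with column norms at most one, the following holds with probability at least $1-1/m$ over the code. For all $b$ and $g$ such that (1) has a minimizer in $\mathcal K$, and for all orders of arrival, repeated epochs of Algorithm 1 return $\hat x$ with $\varphi(\hat x)-\varphi(x^*)\le\varepsilon$. They use $N_0\le C\Lambda^{5/2}R/\sqrt\varepsilon$ rounds, and*

$$N_\ell\le C\Lambda+C\Lambda^{9/2}\,\omega\!\left(\frac{cn\ell}{\Lambda^3}\right)\frac{R}{\sqrt{n\ell\varepsilon}}\qquad\text{for all }1\le\ell<L. \tag{4}$$

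*Proof.* See the Appendix.

*Remark 2.* Neither the code nor the schedule depends on the latencies. The good event depends only on $F$, $\omega$ and the ratio $R^2/\varepsilon$, so one encoding serves any number of choices of $b$ and $g$.

The converse allows the user unlimited memory, unlimited computation, and unlimited access to the $\ell$ fastest processors. It holds even if their identity is known when the code is designed.

**Theorem 3 (Converse for data-independent linear codes).** *Let $1\le\ell<L$ and $N\ge1$ be integers with $LN^3\le cn\ell$. Let $w>2n\ell$, $m\ge6n\ell$, $\gamma\ge0$, $R>0$ and $0<\omega_0\le1$. Suppose that the processors always finish in the order $1,\dots,L$. Consider any data-independent linear code and any randomized algorithm with $N_\ell\le N$. Then there is a lasso instance with penalty $\gamma$, column norms at most $\omega_0$, and a minimizer in $\mathcal K$, on which the output satisfies*

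$$\varphi(\hat x)-\varphi(x^*)\ge\frac{c\,\omega_0^2R^2}{n\ell N^2}$$

*with probability at least $3/4$.*

*Proof.* See the Appendix.

*Remark 3.* Within the range of Theorem 3, accuracy $\varepsilon$ requires order $\omega_0R/\sqrt{n\ell\varepsilon}$ rounds with more than $\ell$ replies. This matches (4) for $\omega\equiv\omega_0$, up to powers of $\Lambda$. Some upper limit on $N$ is unavoidable, because the user can eventually download $F$. We do not claim that the condition $LN^3\le cn\ell$ is sharp. Codes whose coefficients depend on $F$, including the SVD-based code of [1], are not covered.

## IV. The Sequential Sketching Method: Examples

### A. Approximations

A truncated SVD can miss the whole of a lasso problem. Take any instance with matrix $F_1$ and form $F=\operatorname{diag}(F_1,F_2)$. Here $F_2$ consists of $k$ orthonormal columns, each repeated more than $\|F_1\|^2$ times, and $b$ vanishes on the rows of $F_2$. The rank-$k$ truncation of $F$ is $\operatorname{diag}(0,F_2)$, which omits $F_1$ entirely. Theorem 2 applies to this matrix as it does to any other.

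The relative term in Property 1 is also essential. Let $H=I_{2k}$. Any symmetric $H'$ of rank at most $k$ has $\|H'-H\|_F^2\ge k$, so some entry of $H'-H$ has magnitude at least $1/(2\sqrt k)$. A purely additive bound $|x^T(H'-H)x|\le\delta\|x\|_1^2$ therefore forces $\delta\ge1/(4\sqrt k)$. A count proportional to $\sqrt\delta$ saves only a factor of order $k^{1/4}$. Once a relative error is allowed, the additive error falls to order $1/k$, up to logarithms (Lemma 2).

### B. Computation time

Suppose that a round with $\ell$ replies takes expected time $\tau_\ell$, where $\tau_1\le\dots\le\tau_L$. The schedule is fixed in advance, so the expected time spent in rounds is $\tau_1N_0+\sum_{\ell<L}(\tau_{\ell+1}-\tau_\ell)N_\ell$. Under the assumptions of Theorem 2 this is

$$\tilde O\left(\tau_L+\frac R{\sqrt\varepsilon}\Big[\tau_1+\sum_{\ell=1}^{L-1}\frac{\tau_{\ell+1}-\tau_\ell}{\sqrt{n\ell}}\Big]\right), \tag{5}$$

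where $\tilde O$ hides powers of $\Lambda$. If $\tau_L\le\sqrt n\,\tau_1$, the bracket is at most $2\tau_1$. Up to logarithms and the additive $\tau_L$, the accelerated rate of [14] is then attained at the latency of the fastest processor.

*Example 1 (exponential latencies).* In the model simulated in [1], the latencies are independent unit exponentials. Then $\tau_1=1/L$ and $\tau_L\le1+\ln L$. For $n\ge L^2$, the bound (5) is $\tilde O(1+R/(L\sqrt\varepsilon))$. If $F$ has rank $nL/2$, each exact product instead needs $L/2$ replies and expected time at least $1/2$. This comparison is asymptotic, and we have not optimized the constants or the logarithms.

*Example 2 (quadratic growth).* Suppose that $\varphi(x)-\varphi(x^*)\ge\nu\|x-x^*\|_1^2$ for all $x$, with a known $0<\nu\le1$. Apply Theorem 2 with $\varepsilon=\nu R^2/4$, move the origin to the output, halve $R$, and repeat. Each halving uses $\tilde O(1+1/\sqrt{\nu n\ell})$ rounds with more than $\ell$ replies.

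## V. Appendix

### A. Proof of Theorem 1

For a seminorm $\|\cdot\|_\bullet$ on $\mathbb R^m$ and a sequence $v$, write $[v]_\bullet^2=\sum_t\|v_t\|_\bullet^2$. We regard a filter as a scalar matrix indexed by $\mathbb Z\times\mathbb Z$. Its *gain* is the supremum of its absolute row sums and absolute column sums. By the Schur test, a filter multiplies $[v]_\bullet$ by at most its gain.

With $h=h_j$, the recursion $v_t=(1-1/h)v_{t-1}+\zeta_t/h$ for $v=\mathsf M_j\zeta$ gives

$$\mathsf M_j^{-1}=\mathsf I+(h-1)\partial,\qquad h\partial\mathsf M_j=\mathsf I-\mathsf D\mathsf M_j. \tag{6}$$

**Lemma 1.** *Let $\mathsf W=\mathsf Y_j-\mathsf Y_{j+1}$ with $0\le j<J$, or let $\mathsf W=\mathsf I-\mathsf Y_0$ and $j=0$. Put $h=h_j$ and $\mathsf Q=h\partial\mathsf M_j^2$. Then $\mathsf W=\mathsf Q^T\mathsf T\,\mathsf Q\,(h\partial)$ for a filter $\mathsf T$ of gain at most $C$.*

*Proof.* Call a filter *local* if its entries vanish at distance more than $Ch$ from the diagonal. Call it *tame* if, in addition, its gain is at most $C$. Sums and products of a bounded number of tame filters are tame. We need two facts.

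(a) If $\mathsf U$ is tame and has zero column sums, then $\mathsf U=h\partial\mathsf Z$ with $\mathsf Z$ tame. Indeed, $\mathsf Z(t,s)=h^{-1}\sum_{t'\le t}\mathsf U(t',s)$ is local and has entries of size at most $C/h$.

(b) If $\mathsf Z$ is local and $h\partial\mathsf Z$ is tame, then $\mathsf Z$ is tame, because the same formula recovers it.

Both facts also hold with rows in place of columns and with $h\partial$ on the right.

The filter $\mathsf B\mathsf S\mathsf B$ holds the average of one block for $h$ steps. It is nonnegative and local, and all its row and column sums equal one. The same is therefore true of $\mathsf P$ and of $\mathsf P'=\mathsf D\mathsf B\mathsf S\mathsf B^2$. Since $h\partial\mathsf B=\mathsf I-\mathsf D^h$ commutes with $\mathsf S$, we have $\partial\mathsf P=\mathsf P'\partial$. Applying (a) three times gives

$$(\mathsf I-\mathsf P)^3=(h\partial\mathsf Z_1)(\mathsf Z_2h\partial)(\mathsf I-\mathsf P)=h\partial\,\mathsf Z_1\mathsf Z_2(\mathsf I-\mathsf P')\,h\partial=h\partial\,\mathsf Z_1\mathsf Z_2\mathsf Z_3(h\partial)^2$$

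with tame $\mathsf Z_1,\mathsf Z_2,\mathsf Z_3$. The same holds at scale $2h$. Hence $\mathsf W=h\partial\,\mathsf Z(h\partial)^2$ with $\mathsf Z$ tame.

Next, $h\partial\mathsf W$ is tame. This is clear for $h=1$. Otherwise it follows from $\mathsf Y_j=\mathsf P(3\mathsf I-3\mathsf P+\mathsf P^2)$ and $h\partial\mathsf P=\mathsf D(\mathsf I-\mathsf D^h)\mathsf B\mathsf S\mathsf B$, used at scales $h$ and $2h$. By (b), all the filters $(h\partial)^i\mathsf Z(h\partial)^{i'}$ with $0\le i,i'\le2$ are tame.

Finally, $\partial=-\mathsf D\partial^T$. The required factorization thus holds with $\mathsf T=-(\mathsf M_j^T)^{-2}\mathsf D\mathsf Z\mathsf M_j^{-2}$, and expanding the inverses by (6) shows that $\mathsf T$ is tame. ∎

*Step 1: the basic inequality.* Let $\chi$ be the indicator of $\{0,\dots,T-1\}$. Put $a=x^*-x_0$ and $\zeta_t=\chi_t(z_t-x^*)$. By causality we may set $\xi_t=0$ for $t\ge T$, so that $\xi=\zeta+\chi a$. Define

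$$\rho(z)=\langle F^T(Fx^*-b),z-x^*\rangle+g(z)-g(x^*).$$

This function is convex and nonnegative, and $\varphi(z)-\varphi(x^*)=\rho(z)+\frac12\|z-x^*\|_H^2$. Define also

$$\mathcal A=\sum_j\lambda_j[\mathsf M_j\zeta]_H^2,\qquad \mathcal B_j=\sum_{s\ge1}\pi_j(s)\sum_{t=0}^{T-1}\|z_t-z_{t-s}\|_1^2,\qquad \mathcal B=\sum_j\frac{\mathcal B_j}{h_j}.$$

The optimality of $z_t$ gives the three-point inequality

$$\langle q_t,\zeta_t\rangle+g(z_t)-g(x^*)\le\mu\sum_{j,s}\frac{\pi_j(s)}{h_j}\big[V(x^*,z_{t-s})-V(x^*,z_t)-V(z_t,z_{t-s})\big].$$

Sum over $0\le t<T$. For fixed $s$, the first two divergences telescope to at most $s\Theta$. Since $\pi_j$ has mean $h_j$, (2) bounds the summed right side by $\mu(J+1)\Theta-\mu\mathcal B/2$.

For $0\le t<T$ we can write

$$q_t=F^T(Fx^*-b)+H(\mathsf K\zeta)_t-r_tHa+e_t,$$

where $r_t=1-(\mathsf K\chi)_t=\sum_j\lambda_j(1-1/h_j)^{t+1}$ and

$$e=-H(\mathsf I-\mathsf Y_0)\mathsf K\xi+\sum_{j<J}(H_j-H)(\mathsf Y_j-\mathsf Y_{j+1})\mathsf K\xi. \tag{7}$$

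For $v=\mathsf M_j\zeta$, (6) gives $\zeta_t=v_t+(h_j-1)(v_t-v_{t-1})$. By Cauchy–Schwarz, $\sum_t\langle v_t,v_t-v_{t-1}\rangle_H\ge0$. Hence $\sum_t\langle(\mathsf K\zeta)_t,\zeta_t\rangle_H\ge\mathcal A$, and

$$\sum_{t=0}^{T-1}\rho(z_t)+\mathcal A+\frac\mu2\mathcal B\le\mu(J+1)\Theta+\sum_tr_t\langle a,\zeta_t\rangle_H+\Big|\sum_t\langle e_t,\zeta_t\rangle\Big|. \tag{8}$$

*Step 2: the start-up term.* Let $\alpha=1-1/h_j$ and $v=\mathsf M_j\zeta$. Substituting $\zeta_t=h_j(v_t-\alpha v_{t-1})$ gives

$$\sum_{t\ge0}\alpha^{t+1}\zeta_t=(1+\alpha)\sum_{t\ge0}\alpha^{t+1}v_t.$$

The $H$-seminorm of this vector is at most $2\sqrt{h_j}\,[v]_H$. Therefore

$$\sum_tr_t\langle a,\zeta_t\rangle_H\le\frac{\mathcal A}4+4h_J\|a\|_H^2. \tag{9}$$

*Step 3: the approximation error.* Fix $j<J$, and take $h,\mathsf W,\mathsf Q,\mathsf T$ from Lemma 1. Let $\|x\|_\bullet^2=\|x\|_H^2+h^{-2}\|x\|_1^2$. Property 1 and polarization give $|x^T(H_j-H)y|\le2\eta\|x\|_\bullet\|y\|_\bullet$. By (6), the gain of $\partial\mathsf K$ is at most $\sum_i2\lambda_i/h_i\le2(J+1)/h_J$. The filters $\partial$, $\mathsf K$ and $\mathsf Q$ commute, so Lemma 1 yields

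$$\Big|\sum_t\zeta_t^T(H_j-H)(\mathsf W\mathsf K\xi)_t\Big|\le C\eta(J+1)\frac h{h_J}\,[\mathsf Q\xi]_\bullet[\mathsf Q\zeta]_\bullet. \tag{10}$$

The sequence $\partial\chi$ has two nonzero entries, equal to $\pm1$, and the kernel of $\mathsf M_j^2$ has $\ell_2$-norm at most $h^{-1/2}$. Thus $[\mathsf Q\xi]_\bullet\le[\mathsf Q\zeta]_\bullet+2\sqrt h\,\|a\|_\bullet$, and

$$[\mathsf Q\xi]_\bullet[\mathsf Q\zeta]_\bullet\le2[\mathsf Q\zeta]_\bullet^2+h\|a\|_H^2+4R^2/h.$$

We bound the two parts of $[\mathsf Q\zeta]_\bullet$ using different factors of $\mathsf Q=(\mathsf I-\mathsf D\mathsf M_j)\mathsf M_j$. The first factor has gain at most two, so $[\mathsf Q\zeta]_H\le2[\mathsf M_j\zeta]_H$. The second has gain one, so by Jensen's inequality

$$[\mathsf Q\zeta]_1^2\le\sum_{s\ge1}\pi_j(s)\sum_{t\in\mathbb Z}\|\zeta_t-\zeta_{t-s}\|_1^2\le\mathcal B_j+8hR^2.$$

For the last step, note that there are at most $2s$ values of $t$ for which exactly one of $t$ and $t-s$ lies in $[0,T)$. Each contributes at most $4R^2$.

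It follows that (10) is at most

$$C\eta(J+1)\Big[\frac{h_j}{h_J}\big([\mathsf M_j\zeta]_H^2+h_j\|a\|_H^2\big)+\frac{\mathcal B_j/h_j+R^2}{h_J}\Big].$$

The first term of (7) is treated in the same way, using $h=1$, the norm $\|\cdot\|_1$, and $|x^THy|\le\|x\|_1\|y\|_1$. It contributes at most $C(J+1)(\mathcal B_0+R^2)/h_J$. Summing, and using $h_j/h_J\le2\lambda_j$ and $\eta\le1$, we obtain an absolute constant $C_1\ge1$ such that

$$\Big|\sum_t\langle e_t,\zeta_t\rangle\Big|\le C_1\eta(J+1)\big(\mathcal A+h_J\|a\|_H^2\big)+\frac{C_1(J+1)}{h_J}\big(\mathcal B+(J+1)R^2\big). \tag{11}$$

The constant $C_1$ does not depend on $\mu$ or $\eta$. It is the constant in the theorem.

*Step 4: conclusion.* Insert (9) and (11) into (8), with the stated values of $\mu$ and $\eta$. The terms in $\mathcal B$ cancel, and

$$\sum_{t=0}^{T-1}\rho(z_t)+\frac{\mathcal A}2\le\mu(J+1)(\Theta+R^2)+5h_J\|a\|_H^2. \tag{12}$$

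Let $v=\mathsf M_J\zeta$ and $\alpha=1-1/h_J$. From time $T-1$ on, $v$ decays geometrically with ratio $\alpha$. Hence

$$T(\bar x-x^*)=\sum_tv_t=\sum_{t<T-1}v_t+h_Jv_{T-1},\qquad [v]_H^2=\sum_{t<T-1}\|v_t\|_H^2+\frac{\|v_{T-1}\|_H^2}{1-\alpha^2}.$$

Cauchy–Schwarz and $\lambda_J\ge1/2$ give $T^2\|\bar x-x^*\|_H^2\le(T+2h_J)[v]_H^2\le4T\mathcal A$. By the convexity of $\rho$,

$$\varphi(\bar x)-\varphi(x^*)\le\frac1T\Big(\sum_{t=0}^{T-1}\rho(z_t)+2\mathcal A\Big).$$

This is at most $4/T$ times the right side of (12). Substituting $T=80h_J$ proves the theorem. ∎

### B. Proof of Theorem 2

We use the matrix deviation inequality of Liaw *et al.* [15]. Let $G$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries. Let $\mathcal T$ be a subset of the Euclidean unit ball, and let $\mathbf g$ be a standard Gaussian vector. Then, for $u\ge0$, with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in\mathcal T}\big|\|Gv\|_2-\|v\|_2\big|\le\frac C{\sqrt k}\Big(\mathbb E\sup_{v\in\mathcal T}\langle\mathbf g,v\rangle+u\Big). \tag{13}$$

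The following consequence is of a kind familiar in sparse regression; compare [16].

**Lemma 2.** *Let $r\ge1$, $0<\eta\le1$ and $k\ge Cr/\eta^2$. With probability at least $1-2e^{-r}$, the matrix $(GF)^TGF$ is an $(\eta,\theta)$-approximation with $\theta=\omega(r)\sqrt{\ln(2m)/r}$.*

*Proof.* Take $\mathcal T=\{Fx:\|x\|_H^2+\theta^2\|x\|_1^2\le1\}$. Let $\Pi$ project onto a subspace of dimension at most $r$ that is within $\omega(r)$ of every column $f_i$. Then

$$\mathbb E\sup_{v\in\mathcal T}\langle\mathbf g,v\rangle\le\mathbb E\|\Pi\mathbf g\|_2+\frac1\theta\,\mathbb E\max_i|\langle\mathbf g,(I-\Pi)f_i\rangle|\le(1+\sqrt2)\sqrt r.$$

By (13) with $u=\sqrt r$, norms on $\mathcal T$ change by at most $\eta/3$. Their squares therefore change by at most $\eta$. The claim follows by homogeneity. ∎

Let $J$ be the least nonnegative integer for which the last term in Theorem 1 is at most $\varepsilon/4$. Then $J+1\le C\Lambda$ and $2^J\le C\Lambda^{3/2}R/\sqrt\varepsilon$. The corresponding $\eta$ is at least $c/\Lambda$.

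The matrix $G^{(\ell)}$ has at least $cn\ell/\Lambda$ rows. Lemma 2 therefore applies with $r=r_\ell=2c_2n\ell/\Lambda^3$, for a small absolute constant $c_2$. Since $n\ge C\Lambda^4$, we have $r_\ell\ge2\Lambda$. With probability at least $1-2Le^{-2\Lambda}\ge1-1/m$, every $H^{(\ell)}$ with $\ell\in\mathcal L$ is thus an $(\eta,\theta_\ell)$-approximation, where

$$\theta_\ell=\omega(r_\ell)\sqrt{\ln(2m)/r_\ell}\le C\Lambda^2\,\omega(r_\ell)/\sqrt{n\ell}.$$

Assume this event. For $j<J$, let $H_j=H^{(\ell)}$ for the least $\ell\in\mathcal L$ with $\theta_\ell\le2^{-j}$. If there is no such $\ell$, let $H_j=H$.

Start from $x_0=0$ and run $\lceil\log_2(2R^2/\varepsilon)\rceil\le C\Lambda$ epochs, each from the output of the previous one. By Theorem 1, the error after the first epoch is at most $R^2/4+\varepsilon/4$. Each later epoch halves the error and adds at most $\varepsilon/4$. The final error is at most $\varepsilon$. Decoding is exact, so the order of arrival has no effect on the iterates.

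By (3), an epoch takes at most $C2^J$ rounds. This gives the bound on $N_0$.

Now fix $1\le\ell<L$, and let $\ell'\in\mathcal L$ satisfy $\ell/2<\ell'\le\ell$. A product with $H_j$ needs more than $\ell$ replies only if $j=J$ or $2^{-j}<\theta_{\ell'}$. By (3), an epoch has at most $C(1+2^J\theta_{\ell'})$ such rounds, including those for its initial gradient. Since $\omega(r_{\ell'})\le\omega(c_2n\ell/\Lambda^3)$, multiplying by the number of epochs gives (4). ∎

### C. Proof of Theorem 3

We first prove a lower bound for Gaussian least squares with batched queries. Revealing a Gaussian matrix one query at a time is a known technique; see [17]. Randomized lower bounds for linear systems, without a stored sketch, are given in [18], [19].

**Lemma 3.** *There is an absolute constant $0<c_0\le1$ such that the following holds. Let $N\ge1$, $LN^3\le c_0k$ and $0\le p\le c_0k/N$. Let $A\in\mathbb R^{k\times(k+p)}$ have independent $\mathcal N(0,1/k)$ entries, and fix $v\in\mathbb R^k$. Suppose a deterministic algorithm makes $N$ adaptive batches of at most $L$ products with $A$ or $A^T$. Then, with probability at least $0.9$, its output $\hat x$ satisfies*

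$$\|A\hat x-v\|_2\ge\frac{\|v\|_2}{2\sqrt{N+1}}.$$

*Proof.* Add a final batch that queries $A\hat x$. There are at most $Q=LN+1$ queries in all. Call $x$ a right query if $Ax$ is requested, and call $y$ a left query if $A^Ty$ is requested. By Gram–Schmidt we may assume that the queries on each side are orthonormal.

*Revealing the matrix.* Process the queries one at a time. Let $X$ and $Y$ be the spans of the right and left queries processed so far. Conditionally on the past, $\Pi_Y^\perp A\Pi_X^\perp$ is distributed as the same projection of a fresh copy of $A$.

For a new right query $x$, put $a_x=\Pi_Y^\perp Ax$. Its conditional law is $\mathcal N(0,\Pi_Y^\perp/k)$. Let $\mathcal Y$ be the span of $v$, of all left queries in the current and earlier batches, and of the previously defined vectors $S_1x'$. This space is determined by the past, contains $Y$, and has dimension at most $Q+1$. Define

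$$S_1x=\frac{\Pi_{\mathcal Y}^\perp a_x}{\|\Pi_{\mathcal Y}^\perp a_x\|_2},\qquad E_1x=a_x-S_1x.$$

For a left query $y$, define $S_2y$ and $E_2y$ in the same way from $\Pi_X^\perp A^Ty$, with the two sides exchanged and $v$ omitted.

From now on $X$ and $Y$ denote the final spans. Extend the four maps linearly, and by zero on $X^\perp$ and $Y^\perp$ respectively. Each query removes one rank-one term from the unrevealed part of $A$. Adding these terms gives

$$Ax=(\tilde A+E)x\quad\text{for }x\in X,\qquad \tilde A=S_1+S_2^T,\quad E=E_1+E_2^T. \tag{14}$$

The maps $S_1$ and $S_2$ are isometries on $X$ and $Y$ respectively, and $S_1^Tv=0$. The image of a query is orthogonal to all opposite-side queries from the same or earlier batches. Each factor in an alternating product of $S_1$ and $S_2$ therefore advances by at least one batch. Hence

$$(S_1S_2)^{N+1}=0,\qquad(S_2S_1)^{N+1}=0. \tag{15}$$

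*The error term.* We have $E_1x=\Pi_{\mathcal Y}a_x+(\|\Pi_{\mathcal Y}^\perp a_x\|_2-1)S_1x$.

Write the vectors $\Pi_{\mathcal Y}a_x$ in an orthonormal basis that is extended as $\mathcal Y$ grows. They form a matrix with at most $Q+1$ rows and $Q$ columns. Each column is conditionally a centered Gaussian with covariance at most $I/k$. The bilinear form of this matrix at any fixed pair of unit vectors is thus sub-Gaussian with variance parameter $1/k$. A union bound over $1/4$-nets of the two spheres bounds its operator norm by $C\sqrt{Q/k}$, with probability at least $0.99$.

The second part of $E_1$ has orthogonal columns. Conditionally, each $k\|\Pi_{\mathcal Y}^\perp a_x\|_2^2$ is chi-squared with between $k-Q-1$ and $k$ degrees of freedom. Gaussian concentration and a union bound show that this part also has norm at most $C\sqrt{Q/k}$, with probability at least $0.99$.

The same argument applies to $E_2$, where the $p$ extra dimensions add at most $p/k$. For $c_0$ small enough, with probability at least $0.9$,

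$$\|E\|\le C\sqrt{Q/k}+p/k\le\frac1{2(N+1)}. \tag{16}$$

*The residual.* Let $x\in X$. Then $S_1^T(\tilde Ax-v)=(I+(S_2S_1)^T)x$. By (15), the matrix on the right has an inverse of norm at most $N+1$. So $\|x\|_2\le(N+1)\|\tilde Ax-v\|_2$. Together with (14) and (16), this gives

$$\|Ax-v\|_2\ge\tfrac12\|\tilde Ax-v\|_2. \tag{17}$$

Put $y_0=v$ and $y_i=v-S_1S_2y_{i-1}$. Since $v$ is orthogonal to the range of $S_1$, we have $\langle y_i,v\rangle=\|v\|_2^2$ and $\|y_i\|_2^2\le\|v\|_2^2+\|y_{i-1}\|_2^2$. Thus $y=y_N$ has $\|y\|_2^2\le(N+1)\|v\|_2^2$.

By (15), $y=v-S_1S_2y$. Hence $S_1^Ty=-\Pi_XS_2y$, and $\langle y,\tilde Ax\rangle=0$ for $x\in X$. It follows that

$$\|v\|_2^2=\langle y,v-\tilde Ax\rangle\le\sqrt{N+1}\,\|v\|_2\,\|\tilde Ax-v\|_2.$$

Apply this and (17) to $x=\hat x$. ∎

*The instance.* Let $k=n\ell$ and $p=\lfloor c_0k/N\rfloor$. By taking the constant $c$ of the theorem small, we may assume that $k$ is large and that $p-1\ge c_0k/(2N)\ge1$. Let $A\in\mathbb R^{2k\times(2k+p)}$ have independent $\mathcal N(0,1/k)$ entries. Fix $v\in\mathbb R^{2k}$ of norm $\beta$, to be chosen below. With $\sigma=\omega_0/3$, set

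$$F=\sigma\begin{pmatrix}\mathbf 1^T&\mathbf 1^T\\A&-A\end{pmatrix},\qquad b=\begin{pmatrix}\sigma R+\gamma/\sigma\\\sigma v\end{pmatrix}.$$

Pad with zeros to size $w\times m$. The padded variables add only a nonnegative penalty, so we omit them. For $x=(x',x'')$, expanding the first row gives

$$\varphi(x)=\text{const}+\frac{\sigma^2}2(\mathbf 1^Tx-R)^2+\gamma(\|x\|_1-\mathbf 1^Tx)+\frac{\sigma^2}2\|A(x'-x'')-v\|_2^2. \tag{18}$$

The mean of the inverse Wishart distribution gives $\mathbb E\|A^\dagger v\|_2^2=k\beta^2/(p-1)$. By Markov's inequality, with probability at least $0.95$,

$$\|A^\dagger v\|_1^2\le3k\|A^\dagger v\|_2^2\le120\,kN\beta^2/c_0.$$

Choose $\beta^2=c_0R^2/(120kN)$, so that this bound equals $R^2$. There is then an $x\ge0$ with $x'-x''=A^\dagger v$ and $\mathbf 1^Tx=R$. All three nonconstant terms of (18) are nonnegative and vanish at this point. It is therefore a minimizer in $\mathcal K$, and the error of any output is at least the last term of (18).

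*Removing the fast processors.* Fix the code and the random choices of the algorithm. Both are independent of $A$. The first $\ell$ processors hold $k$ rows in total, so their contents are determined by the restriction of $A^T$ to a fixed $k$-dimensional subspace of $\mathbb R^{2k}$.

Rotate so that this subspace is spanned by the first $k$ coordinates. Then rotate the domain of $A$, by a rotation that depends only on its first $k$ rows, to obtain

$$A=\begin{pmatrix}A_{11}&0\\A_{21}&A_{22}\end{pmatrix},\qquad v=\begin{pmatrix}v_1\\v_2\end{pmatrix},\qquad A_{11}\in\mathbb R^{k\times k}.$$

Reveal both rotations, $A_{11}$ and $A_{21}$ to the user. The block $A_{22}\in\mathbb R^{k\times(k+p)}$ is Gaussian and independent of everything revealed. A round with at most $\ell$ replies now gives no new information. Every other round can be simulated by one batch of at most $L$ products with $A_{22}$ or $A_{22}^T$.

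Put $v'=v_2-A_{21}A_{11}^{-1}v_1$. For large $k$, standard Gaussian estimates [20] show that the following hold together with probability at least $0.95$.

- Every column of the original $A$ has squared norm at most $8$. The columns of $F$ then have norm at most $\omega_0$.
- The singular values of $A_{11}$, which are those of a $k\times(2k+p)$ Gaussian matrix, lie in $[1/3,3]$. Also $\|A_{21}\|\le3$.
- We have $\|v'\|_2^2\ge\frac12(\|v_2\|_2^2+\|A_{11}^{-1}v_1\|_2^2)\ge\beta^2/18$. This holds because $A_{21}A_{11}^{-1}v_1$ is an isotropic Gaussian vector given the first $k$ rows.

Let $u=(u_1,u_2)$ be the vector $\hat x'-\hat x''$ in the rotated coordinates. The identity

$$A_{22}u_2-v'=(A_{21}u_1+A_{22}u_2-v_2)-A_{21}A_{11}^{-1}(A_{11}u_1-v_1)$$

gives $\|A_{22}u_2-v'\|_2\le10\|Au-v\|_2$.

Apply Lemma 3 to $A_{22}$ and $v'$, conditionally on the revealed data. With probability at least $0.8$ overall, the instance meets the requirements of the theorem and

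$$\varphi(\hat x)-\varphi(x^*)\ge\frac{\sigma^2}2\cdot\frac1{100}\cdot\frac{\beta^2}{72(N+1)}\ge\frac{c\,\omega_0^2R^2}{n\ell N^2}.$$

This holds for every fixed code and every fixed choice of the algorithm's randomness. By Fubini's theorem, some single instance meeting the requirements has this error with probability at least $3/4$ over the code and the algorithm. ∎
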